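\documentclass[peerreview,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bF}{\overline{\mathcal{F}}}

\begin{document}
\title{Optimal Distance Exponents for Repeat-Accumulate and Other Interleaved Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a logarithmic factor, the largest minimum distance that any interleaver can give a repeat-accumulate (RA) code. For a fixed degree distribution with bounded degrees and smallest degree $q\ge3$, even or odd, it lies between constant multiples of $n^{1-2/q}(\log n)^{2/q}$ and $n^{1-2/q}\log n$. On the binary symmetric and Gaussian channels, at any nonzero noise level below the maximum-likelihood threshold of the random ensemble, the least word error probability over all interleavers and decoders is $\exp(-n^{1-2/q+o(1)})$.

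Our main theorem extends the distance law to every fixed network of binary linear block and convolutional codes in which each interleaver permutes one stream of $n$ bits, with weight counted over all streams. The best distance is either bounded, or at least linear, or within a logarithmic factor of $n^{1-2/q}$ for an integer $q\ge2$ determined by the network. This covers all unpunctured protograph LDPC codes. For multiple turbo codes with time-varying encoders we also find the dependence on the memory, again up to a logarithmic factor.
\end{abstract}

\section{Introduction}
Turbo codes \cite{BGT} are made of weak constituent codes and owe their strength to the interleaver. It is therefore natural to ask how much a carefully designed interleaver can achieve. Repeat-accumulate (RA) codes \cite{DJM,JKM} are the simplest setting for this question.

Feldman and Karger \cite{FK} used interleavers of large girth to obtain an inverse polynomial error bound for RA(2) codes under linear programming (LP) decoding. Goldenberg and Burshtein \cite{GB} extended the bound to even repetition degrees by viewing the interleaver as a hypergraph on a line (see also \cite{EH}). Their analysis leaves out odd degrees, and their interleaver construction leaves out irregular codes. We study the limit of this line of work: the best distance and error probability available from any interleaver.

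With repetition degree $q\ge3$, a random interleaver gives distance $n^{1-2/q+o(1)}$ \cite{KU,KZKC}. For arbitrary interleavers, Breiling \cite{Br} proved a logarithmic upper bound for turbo codes with two branches. Bazzi, Mahdian and Spielman \cite{BMS} proved the bound $O(n^{1-1/\lceil q/2\rceil}\log n)$, whose exponent matches the random one only for even $q$. For $q=3$ this leaves the range from $n^{1/3}$ to about $n^{1/2}$, and the bounds of \cite{TZ06,AGRSZ} for the corresponding LDPC codes do not narrow it. For serial concatenation with outer free distance $q$, the exponents are $1-2/q$ from below \cite{KU} and $1-1/q$ from above \cite{PB}. For more general graph codes, Otmani, Tillich and Andriyanova \cite{OTA} gave necessary conditions for linear distance.

We show that the exponent is $1-2/q$ for regular and irregular RA codes of bounded degree, where $q\ge3$ is the smallest degree. We then prove that this is an instance of a general law. Take any fixed network of binary linear block and convolutional codes, let each interleaver permute one stream of $n$ bits, and count weight over all streams. The exponent of the best possible distance exists and is one of
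\[
0,\ \tfrac13,\ \tfrac12,\ \tfrac35,\ \tfrac23,\ \tfrac57,\ \dots,\ 1 .
\]
It is determined by a combinatorial index of the network. The same index gives a necessary and sufficient condition for some choice of interleavers to yield linear distance.

The upper bound for RA codes combines a reduction from \cite{BMS} with the Moore bound for hypergraphs \cite{NV,Fe,GKM,HKM,BKNPW}. Neither tool is new. The main new step is to identify the structures that take the place of repeated information bits in an arbitrary network. We prove that no interleaver can make their copies cancel, and that they are the only obstruction apart from short cycles of weight-two words.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:ra} treats RA codes and Section~\ref{sec:gen} treats general networks. Section~\ref{sec:dis} discusses the results and extends them to turbo codes with growing memory. Section~\ref{sec:sum} is a summary.

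\section{Preliminaries}\label{sec:pre}
We write $\log$ for the base-2 logarithm, $\wt$ for Hamming weight and $[m]$ for $\{1,\dots,m\}$. The letters $c$ and $C$ denote positive constants which may change from line to line. They may depend on the code family and the channel, but not on the length or the interleaver.

An RA code has $k$ information bits with degrees $q_1,\dots,q_k$ and block length $n=\sum_t q_t$. An \emph{interleaver} is a partition of $[n]$ into sets $X_t$ with $|X_t|=q_t$. The encoder writes bit $t$ at the positions in $X_t$, obtaining $u\in\F^n$, and outputs $y_i=u_1+\dots+u_i$. We fix a finite set of degrees, with smallest element $q\ge3$, and assume that the fraction of bits of each degree tends to a fixed positive limit. Our low-weight codewords will have $y_n=0$, so the results also hold for the terminated codes used in \cite{GB}.

The accumulator is a special case of an \emph{encoder of memory $\nu$}. Such an encoder has states $s_i\in\F^\nu$ with $s_0=0$. At step $i$ it reads a bit $u_i$, and both $s_i$ and the output bit are linear functions of $(s_{i-1},u_i)$. These functions may depend on $i$.

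WEP denotes the word error probability with equiprobable messages. On the binary symmetric channel (BSC) and the additive white Gaussian noise (AWGN) channel we may assume that the zero word is sent. The rescaled log-likelihood ratios $\gamma_i$ are then independent. On the BSC, $\gamma_i=-1$ with probability $p$ and $\gamma_i=1$ otherwise. On the AWGN channel, $\gamma_i=1+\sigma z_i$ with $z_i$ standard normal. Counting ties as errors, maximum-likelihood (ML) decoding fails exactly when $\langle\gamma,y\rangle\le0$ for some nonzero codeword $y$.

Call a noise level \emph{decodable} if the ML error probability, averaged over a uniform interleaver, tends to zero along every sequence of degree lists with the given limiting fractions. The \emph{ML threshold} is the supremum of the decodable levels.

We use the following case of the hypergraph Moore bound. A complete proof is included in Appendix~\ref{app:cover}.

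\begin{lemma}\label{lem:cover}
Let $q\ge2$, and let $k\ge16m^{q/2}$ tuples in $[m]^q$ be given, with repetitions allowed. There is a nonempty $S\subseteq[k]$ with $|S|\le4\log k$ such that, among the tuples indexed by $S$, every value occurs an even number of times in every coordinate.
\end{lemma}

\section{Distance and Error Bounds for RA Codes}\label{sec:ra}
We begin with a bound that holds for every interleaver. The division into labeled blocks follows \cite{BMS}.

\begin{theorem}\label{thm:upper}
Let $k,q\ge2$, and let $v_1,\dots,v_k\in\F^N$ have weight at most $q$. For every encoder of memory $\nu$ with $N$ steps there is a nonempty $S\subseteq[k]$, with $|S|\le4\log k$, such that the input $\sum_{t\in S}v_t$ has output weight at most
\[
2q\left(1+64\cdot2^\nu Nk^{-2/q}\right)\log k .
\]
\end{theorem}

\begin{IEEEproof}
Put $B=\lfloor (k/16)^{2/q}2^{-\nu-1}\rfloor$. If $B=0$ the claimed bound exceeds $N$, so assume $B\ge1$. Divide the steps into at most $B$ consecutive blocks of length at most $\lceil N/B\rceil$. Label position $i$ by its block and by the state which a single input one at $i$ produces at the end of that block.

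List the labels of the ones of $v_t$, padding with a dummy label to obtain a $q$-tuple. There are at most $2^\nu B+1\le(k/16)^{2/q}$ labels, so Lemma~\ref{lem:cover} provides a set $S$. The ones of the vectors $v_t$, $t\in S$, split into at most $q|S|/2$ pairs with equal labels. Each pair returns the encoder to zero by the end of its block, so its output is confined to that block. By linearity the total output weight is at most $2q\lceil N/B\rceil\log k$. Finally, $N/B\le64\cdot2^\nu Nk^{-2/q}$.
\end{IEEEproof}

Let $d^*$ be the largest minimum distance over all interleavers for a given list of degrees.

\begin{theorem}\label{thm:ra}
For a fixed degree distribution with bounded degrees and smallest degree $q\ge3$, and for all large $n$,
\[
c\,n^{1-2/q}(\log n)^{2/q}\le d^*\le C\,n^{1-2/q}\log n .
\]
\end{theorem}

\begin{IEEEproof}
For the upper bound, apply Theorem~\ref{thm:upper} to the indicators of the sets $X_t$ of size $q$. There are at least $cn$ of them. They are disjoint and the accumulator is injective, so the resulting codeword is nonzero.

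For the lower bound, consider a uniformly random accumulator input of weight $h$. Its output has $r=\lceil h/2\rceil$ runs of ones. It is determined by their lengths and by $h-r$ starting points, since for odd $h$ the last run ends at $n$. For an integer $d\le n$, the probability of output weight at most $d$ is therefore at most
\[
\frac{\binom dr\binom n{h-r}}{\binom nh}
\le\Big(\frac dn\Big)^r\frac{h^h}{r!\,(h-r)!}
\le(2e)^h\Big(\frac dn\Big)^{h/2}\le\zeta^h,
\qquad \zeta=\sqrt{30d/n}.
\]
Hence, when $\zeta\le1$, a uniform interleaver satisfies
\begin{equation}\label{eq:count}
\E\,\#\{\text{nonzero codewords of weight}\le d\}
\le\prod_t(1+\zeta^{q_t})-1\le e^{n\zeta^q}-1 .
\end{equation}

Let $s=\lceil n^{1/6}\rceil$. Add $s$ information bits of each degree, which gives length $n'=n+O(s)$, and choose a uniform interleaver for the enlarged code. Put
\[
d=\frac{n'}{30}\Big(\frac{\ln n}{12n'}\Big)^{2/q}.
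\]
By \eqref{eq:count}, the expected number of nonzero words of weight at most $d$ is at most $n^{1/12}$. With probability $1-o(1)$ there are at most $s$ of them.

For each such word, freeze one of its nonzero information bits to zero. Freeze further bits until exactly $s$ of each degree are frozen. The remaining subcode $\cC'$ has distance greater than $d$. Now delete the set $J$ of positions that belong to frozen bits. The accumulator input is zero there, so the result is an RA code with the original degrees. Its distance is at least $d-|J|$, and $|J|=O(n^{1/6})=o(d)$.
\end{IEEEproof}

The bound \eqref{eq:count} also shows that the ML threshold is positive. The expected number of words of weight $d$ tends to zero for each fixed $d$, and it is at most $e^{30d}$ for every $d$ (use $2^k\le e^{30d}$ when $\zeta>1$). The union bound thus tends to zero once the Bhattacharyya parameter of the channel is small enough. Much better numerical estimates are given in \cite{DJM}.

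The next theorem holds all the way up to the threshold. That large distance forces a steep error curve was shown by Tillich and Z\'emor \cite{TZ00}. We derive the form we need from concentration of measure.

\begin{theorem}\label{thm:wep}
Under the assumptions of Theorem~\ref{thm:ra}, the following hold.
\begin{enumerate}
\item On every memoryless binary-input output-symmetric channel with Bhattacharyya parameter $Z>0$, every interleaver and every decoder have
$\mathrm{WEP}\ge\exp(-Cn^{1-2/q}\log n)$.
\item On the BSC or the AWGN channel, at a noise level strictly below the ML threshold, some interleaver has
$\mathrm{WEP}\le\exp(-cn^{1-2/q}(\log n)^{2/q})$ under ML decoding.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For the first part, let $y$ be a codeword of minimum weight. Tell the decoder the unordered pair $\{x,x+y\}$, where $x$ was sent. If $P$ and $Q$ are the two output laws, its error probability is still at least
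\[
\tfrac12\int\min(P,Q)\ge\tfrac14\Big(\int\sqrt{PQ}\Big)^2=\tfrac14Z^{2\wt(y)} .
\]
Now apply Theorem~\ref{thm:ra}.

For the second part, choose a larger decodable noise level $p'$ or $\sigma'$, and let $\gamma'$ be its vector of log-likelihood ratios. By Markov's inequality, the enlarged code in the preceding proof can be chosen so that, in addition, its ML error probability at that level is at most $1/2$. The same is then true of $\cC'$. Define
\[
\Phi(\gamma)=\max_{0\ne y\in\cC'}\frac{-\langle\gamma,y\rangle}{\wt(y)} .
\]
This function is convex and $d^{-1/2}$-Lipschitz in the Euclidean norm. Talagrand's inequality for convex functions of independent bounded variables, and the Gaussian concentration inequality (see \cite{Le}), give at both noise levels
\begin{equation}\label{eq:conc}
\Pr(|\Phi-\E\Phi|\ge t)\le Ce^{-ct^2d}.
\end{equation}
Since $\Pr(\Phi(\gamma')<0)\ge1/2$, it follows that $\E\Phi(\gamma')\le o(1)$.

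On the BSC, obtain $\gamma'$ from $\gamma$ by resetting each coordinate to $-1$ with probability $\theta=(p'-p)/(1-p)$. Then $\E[\gamma'\mid\gamma]=(1-\theta)\gamma-\theta\mathbf1$, and Jensen's inequality gives $\E\Phi(\gamma')\ge(1-\theta)\E\Phi(\gamma)+\theta$. On the AWGN channel, use the same $z$ at both levels and put $\theta=1-\sigma/\sigma'$. Then $\Phi(\gamma)=(1-\theta)\Phi(\gamma')-\theta$. In both cases $\E\Phi(\gamma)\le-\theta+o(1)$.

By \eqref{eq:conc}, except with probability $e^{-cd}$, every nonzero $y\in\cC'$ has $\langle\gamma,y\rangle\ge\theta d/2$. Deleting $J$ changes this quantity by at most $\sum_{i\in J}|\gamma_i|$. The probability that this sum reaches $\theta d/2$ is at most $(\E e^{|\gamma_1|})^{|J|}e^{-\theta d/2}\le e^{-cd}$.
\end{IEEEproof}

\section{The Distance Exponent of a General Network}\label{sec:gen}
\subsection{Networks of Interleaved Codes}
Let $R=\F[D,D^{-1}]$, whose elements are the finitely supported binary sequences. A \emph{constituent code} is a set $\{z\in R^P:Hz=0\}$, where $P$ is a finite set of \emph{ports} and $H$ is a matrix over $R$. Its elements are called \emph{words}. A block code corresponds to a constant matrix $H$, and the accumulator to the equation $u=(1+D)y$.

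A \emph{network} is a finite collection of constituents together with disjoint pairs of ports, called \emph{links}. Linked ports are \emph{internal} and the others are \emph{external}. A \emph{position} is a port together with a time.

At length $n$, time runs over $\Z_n$. The interleaver of a link is a perfect matching between the positions of its two ports. A codeword assigns bits to all positions so that matched positions agree and all constituent checks hold modulo $D^n-1$. This is the \emph{tail-biting} code. The \emph{terminated} code consists of those codewords which, read on the times $0,\dots,n-1$, satisfy the checks over $R$. It contains every codeword that vanishes on a suitable initial interval of constant length, so its codimension is bounded.

Weight is counted over all ports. This agrees with the transmitted weight, up to a constant factor, for unpunctured protograph LDPC codes and Tanner codes. It also does so for feed-forward concatenations of noncatastrophic encoders in which every output is transmitted or encoded further, because such encoders have polynomial inverses.

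\subsection{The Index of a Network}
{\bf Reduction.} Suppose that a constituent has a word $z^0$ whose internal part is a single one, at port $e$ and time $0$. Force port $e$ to zero, remove it, and declare its partner external.

At this constituent, the map $z\mapsto z+z_ez^0$ turns an old tail-biting codeword into a new one. The map is invertible, since $z_e$ can be read from the partner port through the old interleaver. It changes weights by a bounded factor. We repeat this step as long as possible; each step removes a link.

If some constituent now has a nonzero word with zero internal part, we set the index to $q=0$. Otherwise every word is determined by its internal part, which we assume from here on.

{\bf Atoms.} For a given constituent, let $\cF$ be the set of internal parts of its words, and let
\[
\bF=\{u: fu\in\cF\text{ for some nonzero }f\in R\}.
\]
An \emph{atom} is a nonzero element of $\bF$ whose support is minimal under inclusion. It is \emph{closed} if it lies in $\cF$ and \emph{open} otherwise. A closed atom of weight two is \emph{plain}. After the reduction there is no closed atom of weight one. Every element of $\bF$ is a sum of atoms with disjoint supports. We need three further facts.
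\begin{enumerate}
\item[(A1)] If $u\in\cF$ is supported on an interval of length $\ell$, its word $z$ has weight $O(\ell)$. Indeed, injectivity and linear algebra over $\F(D)$ give $gz=Mu$ for a fixed nonzero $g\in R$ and a fixed matrix $M$ over $R$. So $z$ extends only a bounded distance beyond the interval.
\item[(A2)] Up to shifts there are at most $C^j$ atoms of weight $j$. Indeed, $\bF$ is the kernel of a matrix over $R$, so minimality bounds the gaps between consecutive ones of an atom.
\item[(A3)] For each atom $u$ there is $\omega\ge1$ such that $(D^t+D^{t'})u\in\cF$ whenever $t\equiv t'\pmod\omega$. This is because every nonzero $f\in R$ divides some $1+D^\omega$.
\end{enumerate}

{\bf Sites.} Call two internal positions equivalent if they are equal or form a plain atom. This is an equivalence relation, and we call its classes \emph{sites}. A site has at most one position of each port: if $D^t+D^{t'}$ on one port were in $\cF$, a single one on that port would be in $\bF$. Ports that share a site form a \emph{port class}.

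Let $G$ be the multigraph whose vertices are the port classes and whose edges are the links. At length $n$, the sites and the matched pairs form an $n$-fold cover $\widehat G$ of $G$. A cycle of length $\ell$ in $\widehat G$ is a sum of plain atoms, so it gives a codeword of weight $O(\ell)$. Graphs of this kind, and configurations attached to their cycles, underlie the necessary conditions of \cite{OTA}.

If a component of $G$ has more edges than vertices, we set $q=2$. Otherwise each component is a tree or has exactly one cycle. We call its ports \emph{hard} in the first case and \emph{soft} in the second.

\begin{definition}
A \emph{cluster} is a finite nonempty tree whose nodes are copies of atoms, taken up to shift, other than plain atoms on soft ports. Each one on a hard port is joined to exactly one one on the partner port in another node, and these joints are the edges of the tree. The \emph{ends} of a cluster are its open atoms and its ones on soft ports. The \emph{index} $q$ is the least number of ends of a cluster, or $\infty$ if there is no cluster.
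\end{definition}

Let the \emph{degree} of an atom be its weight, plus one if it is open. All degrees are at least two, so every cluster has at least two ends.

\begin{example}
In a turbo code with $j\ge2$ recursive branches, a single input one is an open atom of each encoder. The only cluster is a repetition word joined to $j$ such atoms, so $q=j$.
\end{example}

\begin{example}
Consider the protograph with one check, joined twice to one variable and $j\ge3$ times to another. All internal ports are soft. The only cluster is the word of the second variable, so again $q=j$.
\end{example}

\subsection{The Main Theorem}
\begin{theorem}\label{thm:main}
Fix a network of index $q$. Let $d^*(n)$ be the largest minimum distance over all choices of its interleavers, with weight counted over all ports. For both the tail-biting and the terminated code, and all large $n$:
\begin{enumerate}
\item if $q=0$, then $d^*(n)\le C$;
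\item if $2\le q<\infty$, then $c\,n^{1-2/q}\le d^*(n)\le C\,n^{1-2/q}\log n$;
\item if $q=\infty$, then $d^*(n)\ge cn$.
\end{enumerate}
\end{theorem}

For the upper bound we will map a cluster into the code in many ways. An interleaver could conceivably fold these copies so that they cancel. The next lemma rules this out.

\begin{lemma}\label{lem:root}
Let $T$ be a cluster with the fewest ends and, subject to this, the fewest nodes. If $|T|\ge2$, there is a hard port on which exactly one node of $T$ has ones.
\end{lemma}

\begin{IEEEproof}
An edge of $T$ that uses the link $\{e,e'\}$ splits $T$ into an $e$-side and an $e'$-side. If two edges use this link, replacing the $e$-side of either by a copy of the $e$-side of the other gives a cluster. By minimality, the two $e$-sides have the same number of ends and of nodes.

Choose an edge whose smaller side is as large as possible. Say that this is its $e$-side $A$, and let $x$ be its endpoint outside $A$. Suppose that another edge uses the same link, with $e$-side $A'$ and outer endpoint $x'$. Since $|A|=|A'|\le|T|/2$, the sets $A$ and $A'$ are disjoint. If $x\ne x'$, an edge on the path from $x$ to $x'$ has more than $|A|$ nodes on both sides, contrary to our choice. So $x$ is the only node with ones on $e'$.
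\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Fix an integer $r$ larger than the codimension of the terminated code. It suffices to find $r$ linearly independent tail-biting codewords of the claimed order of weight, because some nonzero sum of them is terminated. For this purpose we may work in the reduced network.

If $q=0$, take $r$ disjoint shifts of a word with zero internal part. If a component of $G$ has more edges than vertices, its cover has average degree at least $2+c$, even after $O(\log n)$ edges are removed. A graph on $O(n)$ vertices with such an average degree has a cycle of length $O(\log n)$ \cite{AHL}. We thus obtain $r$ edge-disjoint short cycles.

In the remaining case, let $T$ be a cluster with $q$ ends and the fewest nodes. Put $L=\lceil C_0n^{1-2/q}\rceil$, with $C_0$ a large constant.

\emph{Step 1: copies of the cluster.} Root $T$ at the node given by Lemma~\ref{lem:root}, or at its only node. For $0\le i<n/2$, give the root the shift $i$. The interleavers then determine the shift of every other node, joint by joint. Let $u^i$ be the sum of the atoms so placed. It agrees across every hard link.

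There is a linear map $\Lambda$ which vanishes on plain atoms on soft ports and for which the vectors $\Lambda u^i$ are linearly independent. If $|T|\ge2$, let $\Lambda$ be the restriction to the port of Lemma~\ref{lem:root}. If $|T|=1$, let $\Lambda$ record the parity of each soft site; the ones of a non-plain atom lie in distinct sites, by minimality of its support. In both cases the vectors $\Lambda u^i$ are shifts of one nonzero sequence of bounded length, so they are independent.

\emph{Step 2: labels.} Every soft component of $\widehat G$ contains a cycle. If $r$ of these components have fewer than $L$ sites, we are done. Otherwise, choose a maximal set of soft sites, called centers, at mutual distances greater than $2L$ in $\widehat G$. The balls of radius $L$ around them are disjoint, so there are $O(n/L)+r$ centers.

In each copy of $T$, label a soft end by a center within distance $2L$ of its site. Label an open end with shift $t\in\{0,\dots,n-1\}$ by $(\lfloor t/L\rfloor,\,t\bmod\omega)$, with $\omega$ from (A3). Each copy now has a $q$-tuple of labels, with $O(n/L)+r$ possible values per coordinate.

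Divide the copies into $r$ groups of nearly equal size. If $C_0$ and $n$ are large, Lemma~\ref{lem:cover} applies to each group. It gives a set $S$ of $O(\log n)$ copies in which, for each end of $T$, the labels pair up.

\emph{Step 3: closing the ends.} Let $u=\sum_{i\in S}u^i$. Each closed atom in this sum extends to a word of bounded weight. By (A1) and (A3), each pair of open ends extends to a word of weight $O(L)$.

Join each pair of soft ends by a path of length at most $4L$ in $\widehat G$, and let $Y$ be the sum of these paths modulo two. At every soft site, the degree of $Y$ and the number of ones of $u$ have the same parity. By adding $O(L|S|)$ plain atoms we can therefore replace the soft part of $u$ by the matched pairs in $Y$.

All links now agree, so we have a codeword of weight $O(L\log n)$. Its image under $\Lambda$ is $\sum_{i\in S}\Lambda u^i$. Hence the codewords obtained from the $r$ groups are independent.
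\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
The case $q=2$ is trivial, so let $3\le q\le\infty$. It is enough to treat the tail-biting code of the reduced network. Put $d=\lfloor\varepsilon n^{1-2/q}\rfloor$, where $2/\infty=0$ and $\varepsilon$ is a small constant. The constants $C$ below do not depend on $\varepsilon$.

\emph{Step 1: the interleavers.} Give the hard links independent uniform interleavers. For each soft port class, number its $n$ sites by an independent uniform bijection with $\Z_n$, and call the number of a site its \emph{layer}. In each soft component of $G$, choose one special link on the cycle. It matches layer $j$ to layer $j+1$. All other soft links match equal layers.

\emph{Step 2: the core of a codeword.} Consider a nonzero codeword of weight at most $d$. Let $\mu$ be a constant larger than the time span of every check and every site. At each constituent, cut the codeword at all runs of at least $\mu$ zero times. Such runs exist because $\varepsilon$ is small. The pieces, called \emph{bursts}, are words of the constituent, and their total length is at most $\mu d$.

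From the internal part of each burst, remove plain atoms until no site contains two ones. Split what remains into disjoint atoms. These form the \emph{core}. A burst cannot contain exactly one open atom, since its internal part lies in $\cF$.

In a soft component, let $y\in\F^{\Z_n}$ be the sequence on the special link. The other links and the plain atoms contribute an even number of ones to each layer. So the number of core ones in layer $j$ has parity $y_{j-1}+y_j$. Since $\wt(y)<n$, the support of $y$ is a union of arcs. Consequently:
\begin{equation}\label{eq:soft}
\begin{array}{l}
\text{the soft core ones split into ordered pairs, in layers } j_i \text{ and } j_i+\ell_i,\\
\text{with }\ell_i\ge0\text{ and }\sum_i\ell_i\le d.
\end{array}
\end{equation}
The core is nonempty. Otherwise each $y$ would be constant, hence zero, and the internal part of the codeword would be a nonempty even subgraph of a cover of a forest.

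Starting from a hard core one, cross its link, and continue through plain atoms until another core one is reached. This \emph{route} projects to a non-backtracking walk in a tree component of $G$. So it has bounded length, and there are boundedly many possible projections. The routes pair up the hard core ones.

\emph{Step 3: two inequalities.} Suppose that the core has $w$ atoms, of which $w_o$ are open. Suppose that it has $h_1$ hard ones and $h_2$ soft ones. Put
\[
h=h_1+h_2\le d,\qquad E=w_o+h_2,\qquad \chi=w-h_1/2 .
\]
The graph formed by the core atoms and the routes has at least $\chi$ tree components. Each of them, with the plain atoms on its routes, is a cluster. Therefore
\begin{equation}\label{eq:ends}
\chi>0\quad\text{implies}\quad q<\infty\ \text{ and }\ E\ge q\chi .
\end{equation}

A core atom of degree two is open and has weight one. As there is no cluster with two ends, its one is hard and is routed to an atom of degree at least three. Atoms of degree at least three therefore hold at least $h/2$ ones. Each of them has $\deg-2\ge\wt/3$, so
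\begin{equation}\label{eq:excess}
\frac E2-\chi=\frac12\sum_{\text{core atoms}}(\deg-2)\ge\frac h{12}.
\end{equation}

\emph{Step 4: counting.} Fix $w,w_o,h_1,h_2$, and first count ordered lists of core atoms. By (A2), there are at most $C^h$ choices up to shifts. The closed atoms have at most $n^{w-w_o}$ choices of shifts.

Call the earliest open atom of a burst its leader, breaking ties arbitrarily. There are $a\le w_o/2$ leaders. There are at most $2^{w_o}$ choices of the set of leaders, and $n^a$ choices of their times. The other open atoms can be arranged in lists after the leaders in at most $2^{w_o}(w_o-a)!$ ways. The gaps between successive starting times sum to at most $\mu d$, and so have at most $(Cd)^{w_o-a}/(w_o-a)!$ choices. Since $d\le n$, the open atoms have at most $C^h(nd)^{w_o/2}$ choices of shifts in all.

Dividing by $w!$ and using $h^w/w!\le e^h$, we find that the number of possible cores is at most
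\begin{equation}\label{eq:cores}
C^h(n/h)^w(d/n)^{w_o/2}.
\end{equation}

Fix a core. Its hard ones have at most $h^{h_1/2}$ pairings. A route across $j$ links has at most $Cn^{j-1}$ choices of intermediate sites and ports. The routes use distinct matched pairs, at most $n/2$ in total. Each pair is present with conditional probability at most $2/n$, given the preceding ones. So the required routes exist with probability at most $C^h(h/n)^{h_1/2}$.

The soft core ones lie in distinct sites, so any assignment of layers to them has probability at most $(2/n)^{h_2}$. The number of assignments satisfying \eqref{eq:soft} is at most
\[
\frac{h_2!}{(h_2/2)!}\,n^{h_2/2}\binom{d+h_2/2}{h_2/2}\le(8dn)^{h_2/2}.
\]
The hard and soft choices are independent. Combining these estimates with \eqref{eq:cores}, the probability that a codeword with the given parameters exists is at most
\[
C^h\,(n/h)^{\chi}\,(d/n)^{E/2}.
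\]

If $\chi\le0$, then $h\le d$ and \eqref{eq:excess} bound this by $C^h(d/n)^{E/2-\chi}\le C^h\varepsilon^{h/12}$. If $\chi>0$, then \eqref{eq:ends} and \eqref{eq:excess} bound it by
\[
C^hn^{E/q}(\varepsilon n^{-2/q})^{E/2}=C^h\varepsilon^{E/2}\le C^h\varepsilon^{h/12}.
\]
There are at most $(h+1)^3$ parameter choices for each $h\ge1$. For small $\varepsilon$ the sum over all of them is less than one, so some choice of interleavers has distance greater than $d$.
\end{IEEEproof}

\section{Discussion and Numerical Results}\label{sec:dis}
Theorem~\ref{thm:upper} allows an interleaver to mix several streams. It applies, for instance, to a serial concatenation with a fixed injective rate-1 inner encoder: take the $v_t$ to be the interleaved images of disjoint shifts of an outer word of minimum weight $q$. This gives $O(n^{1-2/q}\log n)$ for every interleaver, which matches the exponent found in \cite{KU} for random interleavers and recursive inner encoders. Table~\ref{tab} compares the exponents.

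\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$q$ & RA upper bound \cite{BMS} & Serial upper bound \cite{PB} & This paper\\ \hline
3 & $1/2$ & $2/3$ & $1/3$\\
4 & $1/2$ & $3/4$ & $1/2$\\
5 & $2/3$ & $4/5$ & $3/5$\\
7 & $3/4$ & $6/7$ & $5/7$\\ \hline
\end{tabular}
\caption{Distance exponents valid for every interleaver.}\label{tab}
\end{table}

Since the interleaver cannot raise the exponent, one may try to increase the memory. Consider turbo codes that transmit $k$ information bits together with the outputs of $q$ time-varying encoders of memory $\nu$. Each encoder runs for $3k$ steps. It reads every information bit once, at a step of our choice, and reads zero at the other steps. Let $d^*(k,\nu)$ be the best distance over all such encoders and interleavers.

\begin{theorem}\label{thm:mem}
Fix $q\ge2$. For all $k\ge2$ and $1\le\nu\le k$, with constants depending only on $q$,
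\begin{align*}
d^*(k,\nu)&\ge c\min\big\{2^\nu k^{1-2/q}(\log k)^{2/q},\ \nu^{1/q}k^{1-1/q}\big\},\\
d^*(k,\nu)&\le C\min\big\{2^\nu k^{1-2/q}\log k,\ \nu^{1/q}k^{1-1/q}\big\}.
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:mem}. The second term of the upper bound is due to \cite{BMS}. The two bounds agree up to constants when $q=2$, and also whenever $2^\nu\ge k^{1/q}$. Up to logarithms, the distance is proportional to the number of states until there are $k^{1/q}$ of them. After that it grows only as the $q$th root of the memory.

Several questions remain open. For RA codes there is a gap of $(\log n)^{1-2/q}$ between our bounds. Our good interleavers are not explicit. The lower bound in Theorem~\ref{thm:wep} applies to the LP decoder of \cite{GB}, but we attain its exponent only by ML decoding. Finally, Theorem~\ref{thm:main} does not cover interleavers that mix streams, or punctured networks in which the transmitted weight can be much smaller than the total weight.

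\section{Summary}\label{sec:sum}
For RA codes with bounded degrees and smallest degree $q\ge3$, the best interleaver gives distance $n^{1-2/q+o(1)}$. The same quantity governs the logarithm of the best error probability on the BSC and AWGN channels below the ML threshold. For a fixed network with one interleaver per linked stream, and weight counted over all streams, the distance exponent is determined by the index. Linear distance is attainable exactly when the index is infinite.

\appendices
\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}
The graph used for odd $q$ follows \cite{NV,Fe,GKM,HKM}, and the interpolation argument is adapted from \cite{BKNPW}.

A multigraph with $M$ vertices and at least $2M$ edges has a cycle of length at most $2\log M+2$. Loops and double edges count as cycles. If there are none, pass to a subgraph of minimum degree three and grow a breadth-first tree.

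Put $h=\lfloor q/2\rfloor$ and $M=m^h$. If $q$ is even, regard each tuple as an edge between its two halves, in a bipartite multigraph on $2M$ vertices. A short cycle gives $S$.

Let $q$ be odd, and write tuple $t$ as $(a_t,u_t,v_t)\in[m]\times[m]^h\times[m]^h$. Take a maximal family of disjoint pairs of indices whose tuples agree in $(a,u)$ or in $(a,v)$. If $2M$ of the pairs agree in $(a,u)$, regard each as an edge $\{v_t,v_{t'}\}$ on $[m]^h$. The pairs on a short cycle give $S$. The same applies to $(a,v)$.

Otherwise the family covers fewer than $8M\le k/2$ indices, which we discard. There remain $k'\ge8M\sqrt m$ indices. Within each remaining class $I_a=\{t:a_t=a\}$, the $u_t$ are distinct and the $v_t$ are distinct.

Form a multigraph on $[m]^h\times[m]^h$. For each pair of distinct $t,t'\in I_a$, join $(u_t,v_{t'})$ to $(u_{t'},v_t)$ by an edge with color $a$ and \emph{tag} $e_t+e_{t'}\in\F^k$, where $e_t$ is a unit vector. The edges of each color form a matching. The number of edges is
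\[
\sum_a\binom{|I_a|}2\ge\frac{k'^2}{4m}\ge16M^2 .
\]
Hence there is a nonempty subgraph of minimum degree at least $16$, and we work in it.

Identify the vertex $(u,v)$ with $(e_u,e_v)\in\F^M\oplus\F^M$. Define a linear map by $\partial e_t=(e_{u_t},e_{v_t})$. Crossing an edge adds $\partial$ of its tag to the current vertex. The sum of the tags on a closed walk therefore lies in the kernel of $\partial$, and it has even weight on each $I_a$. If this sum is nonzero, its support has the required parity property.

Put $\rho=\lfloor\log M\rfloor+1$. A closed walk of length at most $2\rho+1$ with nonzero tag sum gives $|S|\le4\rho+2\le4\log k$. Suppose that there is no such walk.

Fix a vertex $z_0$, and let $B_j$ be the ball of radius $j$ around it. For $z\in B_\rho$, let $\phi(z)$ be the tag sum along a shortest path from $z_0$. Then $z=z_0+\partial\phi(z)$. By our supposition, the values of $\phi$ at the ends of an edge inside $B_\rho$ differ by its tag.

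We claim that every $A\subseteq B_\rho$ spans at most $2|A|$ edges. The indicator of a vertex $(u,v)$ is the product of two coordinates of $z$, so it is a polynomial of degree at most two in the coordinates $\phi_t$. The space $\F^A$ therefore has a basis of $|A|$ monomials of degree at most two.

Suppose that $A$ spans $n_a$ edges of color $a$. A monomial with no variable indexed by $I_a$ takes equal values at the ends of each of them. As these edges form a matching, such functions make up a space of dimension $|A|-n_a$. So at least $n_a$ basis monomials involve $I_a$. Each monomial involves at most two classes, which gives $\sum_an_a\le2|A|$ and proves the claim.

For $j<\rho$, the ball $B_{j+1}$ spans at least $8|B_j|$ edges, so $|B_{j+1}|\ge4|B_j|$. Thus $|B_\rho|\ge4^\rho>M^2$, a contradiction. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:mem}}\label{app:mem}
\emph{Upper bound.} Running the $q$ encoders in succession, with resets between them, gives one encoder of memory $\nu$ with $3qk$ steps. Theorem~\ref{thm:upper} yields the first term.

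For the second, let $B=\lfloor(k/(q\nu+1))^{1/q}\rfloor$; the bound is trivial if $B=0$. Divide each branch into $B$ nearly equal blocks. Some $q\nu+1$ information bits share a block in every branch. By linear dependence, a nonempty subset of them leaves all $q$ encoders in the zero state at the ends of these blocks. Its codeword has weight at most $q\nu+1+q\lceil3k/B\rceil$.

\emph{Lower bound.} Start with $K=2k$ information bits, placed in the first $K$ steps of each branch by independent uniform permutations. In each branch let
\[
s_i=A_is_{i-1}+u_ib,\qquad y_i=\langle a_i,s_i\rangle .
\]
Here $b\ne0$ is fixed, the $A_i$ are uniform invertible matrices, and the $a_i$ are uniform vectors, all independent. From a nonzero state the encoder returns to zero only on input one, and then with probability $\tau=1/(2^\nu-1)$. Given the states, the outputs at nonzero states are independent fair bits.

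Let $W$ be the output weight in the first $K$ steps, and let $V$ be the number of returns to zero. Fix $\tau'\ge\tau$, $0<\theta\le1$ and $0<\xi\le\theta/8$. We claim that
\begin{equation}\label{eq:gf}
\sum_{u\in\F^K}\xi^{\wt(u)}\,\E\big[e^{-\theta W}(\tau'/\tau)^V\big]\le2\exp(8K\xi^2\tau'/\theta).
\end{equation}
To see this, sum over the patterns of zero and nonzero states. Staying at zero contributes a factor $1$, leaving zero at most $\xi$, and returning $\xi\tau'$. Staying nonzero contributes at most $\frac12(1+e^{-\theta})(1+\xi)\le1-\theta/8$. So the completed excursions that start at a given step contribute at most $8\xi^2\tau'/\theta$. A final unfinished excursion, summed over its length, contributes at most $8\xi/\theta\le1$. This proves \eqref{eq:gf}.

Let $1\le w\le d\le k/4$. Choose
\[
\theta=w/d,\qquad \eta=\max\{8d/K,\sqrt{\tau'd/K}\},\qquad \xi=w/(K\eta).
\]
For a uniform input of weight $w$, \eqref{eq:gf} and $\binom Kw\ge(K/w)^w$ give
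\[
\E\big[\mathbf 1_{W\le d}\,(\tau'/\tau)^V\big]\le2e^{9w}\eta^w .
\]
If $V=0$, the last $k$ outputs are fair bits, and their weight is at most $d$ with probability at most $e^{-k/8}$. A branch therefore has output weight at most $d$ with probability at most $\beta(2e^9\eta)^w$, where $\beta=\max\{\tau/\tau',e^{-k/8}\}$. Since the code is systematic, only $w\le d$ matters. The expected number of nonzero codewords of weight at most $d$ is thus at most
\begin{equation}\label{eq:turbo}
\beta\exp\big(K(2e^9\eta)^q\big).
\end{equation}

Let $d$ be $\varepsilon$ times the minimum in the claimed lower bound. We may assume $d\ge1$. If $\nu\le4\log k$, take $\tau'=\tau$. Then $K\eta^q\le C\varepsilon\log k$, and \eqref{eq:turbo} is at most $k$ for small $\varepsilon$. If $\nu>4\log k$, take $\tau'=1/k$. Then $\eta=8d/K$, so $K\eta^q\le C\varepsilon\nu$, while $\beta\le e^{-\nu/8}$. In this case \eqref{eq:turbo} is at most one for small $\varepsilon$.

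Some code therefore has at most $k$ nonzero words of weight at most $d$. Freeze $k$ of its $2k$ information bits to zero, including a nonzero bit of each such word. The remaining code has the required form and distance greater than $d$. \hfill$\blacksquare$

\end{document}
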